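\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,esint}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\textbf{Proof}.}{\hspace{\fill}{$\Box$}}
\newcommand{\ba}{\mathbf a}
\newcommand{\ee}{\mathrm e}
\newcommand{\osc}{\operatorname*{osc}}
\numberwithin{equation}{section}

\begin{document}

\title{Asymptotically sharp H\"older exponents for multipliers and optimal solutions of semilinear parabolic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study semilinear parabolic control problems with a mixed constraint and a box constraint. The data are locally Lipschitz, the initial value is $\frac12$-H\"older, the cost is strongly convex in the control, and the active sets are uniformly separated. The diffusion matrix is symmetric and measurable with ellipticity ratio $\kappa^2$, and the complement of the domain has geometric density $\sigma$. We estimate from both sides the best H\"older exponent that these hypotheses guarantee for multipliers and optimal solutions. In the plane it is $1/(\kappa\log(1/\sigma))$, up to absolute factors. In three dimensions it is $\sigma^{1/3}\exp(-(\frac\pi2+o(1))\kappa)$ as $\kappa\to\infty$ and $\sigma\to0$, whereas on every $C^1$ or convex domain it is $\exp(-(\frac\pi4+o(1))\kappa)$. The proof also shows that the optimal interior De Giorgi--Nash--Moser exponent for symmetric elliptic equations in dimension $N\ge3$ is $\exp(-\frac{(N-2)\pi}4\kappa+O(\kappa^{3/4}))$.}

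\medskip
\noindent{\bf Key words.} Regularity of multipliers, sharp H\"older exponent, positive geometric density, measurable coefficients, mixed pointwise constraints.

\noindent{\bf AMS Subject Classifications.} 49K20, 49N60, 35B65

\section{Introduction}

Given a bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$, put $Q=\Omega\times(0,T)$. We study the problem
\begin{align}
&\int_Q L(x,t,y,u)\,dxdt\to\inf \label{P1}\\
&{\rm s.t.}\notag\\
&y_t+Ay+f(y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0,\\
&g(x,t,y)+\epsilon u\le0,\qquad a\le u\le b\quad\text{a.e. in }Q,\label{P3}
\end{align}
where $\epsilon>0$, $a<b$ and $Ay=-{\rm div}(\ba(x)\nabla y)$. The matrix $\ba$ is symmetric and measurable, with eigenvalues in $[1,\kappa^2]$. Since $H^2$ regularity is not available for such coefficients, states are understood as bounded weak solutions.

Regularity of multipliers under separation of active sets was studied by R\"osch and Tr\"oltzsch \cite{RT}. For \eqref{P1}--\eqref{P3} with $N=2,3$, Khanh and Kien \cite[Theorem 4.1]{KK} state that the optimal state, the optimal control and all the multipliers are H\"older continuous on $\overline Q$. Their domain is of class $C^2$. The property of the boundary that they single out for this result is positive geometric density: the complement of $\Omega$ fills at least a fraction $\sigma$ of every small ball centred on $\partial\Omega$. They leave the exponent unspecified.

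We determine how large that exponent can be. Put
$$\nu=\frac{N-2}2.$$
Let $\beta^*$ be the supremum of the exponents that hold for all problems satisfying hypotheses $(H1)$--$(H5)$ below with given $\kappa\ge1$ and $\sigma\in(0,\frac12]$. Theorems \ref{T1} and \ref{T2} show that
\begin{equation}\label{R1}
\frac{c}{\kappa\log(1/\sigma)}\le\beta^*\le\frac{C}{\kappa\log(1/\sigma)}\qquad(N=2),
\end{equation}
\begin{equation}\label{R2}
\beta^*=\sigma^{1-2/N}\exp\big(-\nu\pi\kappa+O(\kappa^{3/4}+\sigma^{1/N}\kappa)\big)\qquad(N\ge3).
\end{equation}
If we fix a $C^1$ or convex domain and vary the other data, the best exponent is
\begin{equation}\label{R3}
\exp\big(-\tfrac12\nu\pi\kappa+O(\kappa^{3/4})\big)\qquad(N\ge3).
\end{equation}
All constants depend only on $N$. Thus, as $\sigma\to0$, a rough boundary doubles the exponential rate. One linear-quadratic problem gives all the upper bounds, and it does so for the state, the control and each multiplier separately. For fixed $\sigma$ we determine the exponential rate only up to the error $O(\sigma^{1/N})$ in \eqref{R2}.

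Let us compare these results with earlier work. For fixed $\kappa$, lower bounds of order $\sigma^{1-2/N}$ and $1/\log(1/\sigma)$ for the elliptic boundary exponent follow from Maz'ya's capacitary estimate \cite{Mazya}. Global H\"older estimates under density conditions are found in DiBenedetto \cite{DB} and Hara \cite{Hara1,Hara2}. Regarding the dependence on $\kappa$, the sharp interior exponent in the plane is $1/\kappa$, by Piccinini and Spagnolo \cite{PS}. For $N\ge3$, the Harnack inequality of Bombieri and Giusti \cite{BG} gives the exponent $\exp(-C_N\kappa)$; see \cite{Mosconi} for a discussion.

The closest work is the recent preprint of Guerra \cite{Guerra}. As we understand it, it shows by an interior example that this exponential order cannot be improved. We have not consulted its full text. We therefore claim no priority for the exponential order or for the interior example in Corollary \ref{Cor}, which may be close to his. What we believe to be new is the regularity estimate with the exact constant in the exponential, and the joint dependence on $\kappa$ and $\sigma$.

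The main tool is Lemma \ref{Key}. It says that the logarithm of a positive supersolution, rearranged on spheres and averaged over many radii, has angular slope at most $(1+o(1))\nu\kappa$. Its proof starts from Moser's logarithmic test function \cite{Moser}. The use of spherical isoperimetry radius by radius is in the spirit of Friedland and Hayman \cite{FH}.

Section 2 contains the estimates for the equations. Section 3 applies them to the control problem, and Section 4 constructs the examples.

\section{Auxiliary results}

The letters $c,C$ denote positive constants depending only on $N$. The letter $K$ denotes constants that may depend on all the data. We write $B_r$ and $S_r$ for balls and spheres with a common centre, and $\fint$ for mean values. Suprema and infima are essential ones. We use the following hypotheses.

\medskip
\noindent$(H1)$ $\ba$ is measurable and symmetric, and $|\xi|^2\le\ba(x)\xi\cdot\xi\le\kappa^2|\xi|^2$ for all $\xi$ and a.a. $x$.

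\noindent$(H2)$ There are $\sigma\in(0,\frac12]$ and $R_0>0$ such that $|B(x_0,R)\setminus\Omega|\ge\sigma|B(x_0,R)|$ for all $x_0\in\partial\Omega$ and $R\le R_0$.

\medskip
The number $\sigma$ is called $\alpha^*$ in \cite{KK}. Values above $\frac12$ cannot occur, because some boundary point is touched by an interior ball. We extend $\ba$ by the identity outside $\Omega$ and put $|\xi|_\ba^2=\ba\xi\cdot\xi$. Then $|\ba\xi|\le\kappa|\xi|_\ba$. Since $(\ba-1)(\kappa^2-\ba)\ge0$, we also have
\begin{equation}\label{Kant}
(1+\kappa^2)|\xi|_\ba^2\ge|\ba\xi|^2+\kappa^2|\xi|^2.
\end{equation}
Solutions, subsolutions and supersolutions are $H^1$ functions that satisfy $Az=0$, $Az\le0$ and $Az\ge0$ weakly.

\subsection{Level sets of supersolutions}

In this subsection $N\ge3$ and $(H1)$ holds. We begin with two estimates whose constants are polynomial in $\kappa$.

\begin{lemma}\label{Meas}
Let $h\ge0$ be a supersolution in $B_r$.

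\noindent$(i)$ If $\omega>0$ and $\inf_{B_{r/2}}h\le2\omega$, then $|\{h\le4\omega\}\cap B_r|\ge c\kappa^{-N}|B_r|$.

\noindent$(ii)$ If $|\{h\ge1\}\cap B_{r/2}|\ge\sigma|B_{r/2}|$, then $|\{h\ge c\kappa^{-2}\sigma^{1-2/N}\}\cap B_r|\ge c\kappa^{-N}|B_r|$.
\end{lemma}
\begin{proof}
$(i)$ A bounded subsolution $z\ge0$ satisfies $\int\zeta^2|\nabla z|^2\le4\kappa^2\int z^2|\nabla\zeta|^2$ for cut-off functions $\zeta$, and so do its powers $z^q$, $q\ge1$. Hence the $j$th step of Moser's iteration costs a factor $(C2^j\kappa)^{(1-2/N)^j}$. Multiplying over $j\ge0$ gives
$$\sup_{B_{r/2}}z\le C\kappa^{N/2}\Big(\fint_{B_r}z^2\Big)^{1/2}.$$
Apply this to $z=(4\omega-h)_+$.

$(ii)$ Let $r=1$ and $G=\{h\ge1\}\cap B_{1/2}$. Let $p$ minimize $\int|\nabla p|_\ba^2$ among the functions in $H^1_0(B_1)$ with $p\ge1$ a.e. on $G$, and let $\mathcal C$ be the minimum. Then $0\le p\le1$, and $\int\ba\nabla p\cdot\nabla\zeta=0$ whenever $\zeta\in H_0^1(B_1)$ vanishes on $G$. The choice $\zeta=(p-h)_+$ shows that $p\le h$. Sobolev's inequality gives $\mathcal C\ge c\sigma^{1-2/N}$.

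Put $q=p/\mathcal C$. If $\zeta\in H_0^1(B_1)$ equals a constant $\lambda$ on $G$, then $\int\ba\nabla q\cdot\nabla\zeta=\lambda$. Taking $\zeta=\min(q,\lambda)$ and using Sobolev's inequality again, we get
$$\int_{\{q<\lambda\}}|\nabla q|^2_\ba\le\lambda,\qquad|\{q\ge\lambda\}|\le C\lambda^{-N/(N-2)}.$$
Next take a cut-off function $\zeta$ equal to $1$ on $B_{1/2}$. Split the resulting integral at the levels $\lambda_0$ and $2^j\lambda_1$, $j\ge0$, where $\lambda_0<\lambda_1$. The Cauchy--Schwarz inequality gives
$$1\le C\kappa\int|\nabla q|_\ba\le C\kappa\Big(\lambda_0^{1/2}+\lambda_1^{1/2}|\{q\ge\lambda_0\}|^{1/2}+\lambda_1^{-1/(N-2)}\Big).$$
With suitable $\lambda_0=c\kappa^{-2}$ and $\lambda_1=C\kappa^{N-2}$ we obtain $|\{q\ge\lambda_0\}|\ge c\kappa^{-N}$. On this set $h\ge\lambda_0\mathcal C$.
\end{proof}

\medskip
Consider a cap that covers the fraction $m\in[0,1]$ of the unit sphere. Let $\rho(m)\in[0,\pi]$ be its angular radius, and let $I(m)$ be its perimeter divided by the area of the sphere. Then
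$$\rho'=1/I,\qquad\rho(m)+\rho(1-m)=\pi,\qquad I'=(N-2)\cot\rho .$$
In particular $I$ is concave, and it vanishes at $0$ and $1$. Therefore
\begin{equation}\label{Conc}
0\le m-m'\le\tau\min(m,1-m)\quad\Longrightarrow\quad(1-\tau)I(m)\le I(m')\le(1+\tau)I(m).
\end{equation}

\begin{lemma}\label{Key}
There is $\kappa_0=\kappa_0(N)$ such that the following holds for $\kappa\ge\kappa_0$. Let $h$ be a supersolution in $B_1$ with $\inf h>0$, let $h_0,h_1>0$, and put $\mathcal J=(-\kappa-1,-1)$. Suppose that each of the sets $\{h\le h_0\}$ and $\{h\ge h_1\}$ fills at least the fraction $\kappa^{-N-1}$ of $B_r$ whenever $\log r\in\mathcal J$. Let $m_0(s)$ be the fraction of $S_{\ee^s}$ on which $h<h_1$. Then
$$\log\frac{h_1}{h_0}\le\nu\kappa\overline\rho+C\kappa^{3/4},\qquad\text{where}\quad\overline\rho=\fint_{\mathcal J}\rho(m_0(s))\,ds.$$
\end{lemma}
\begin{proof}
Put $v=\log(h_1/h)$, $H=\log(h_1/h_0)$ and $\eta=\kappa^{-1/4}$. We may assume that $H$ exceeds a large multiple of $\kappa^{3/4}$.

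\noindent\textbf{Step 1.} A differential inequality at each level.

Fix $\lambda\in[0,H-1]$. Let $\chi=\ee^{-\eta(v-\lambda)}$ where $v>\lambda$, and $\chi=0$ elsewhere. For $r=\ee^s$ define
$$E(r)=\int_{B_r}\chi|\nabla v|_\ba^2,\qquad M(s,\lambda)=\fint_{S_r}\chi,\qquad P(s,\lambda)=r\fint_{S_r}\chi|\nabla v|.$$
The functions $\chi_j(\tau)=\min(j(\tau-\lambda)_+,1)\ee^{-\eta(\tau-\lambda)}$ satisfy $\chi_j'\ge-\eta\chi_j$. Testing $Ah\ge0$ with $\zeta\chi_j(v)/h$, where $\zeta\ge0$ is a Lipschitz cut-off function, gives
$$\int\zeta(\chi_j+\chi_j')(v)|\nabla v|^2_\ba\le-\int\chi_j(v)\,\ba\nabla v\cdot\nabla\zeta.$$
Let $j\to\infty$, and then let $\zeta$ tend radially to the indicator function of $B_r$. For a.a. $r$ we obtain
$$(1-\eta)E(r)\le\int_{S_r}\chi|\ba\nabla v|.$$
Thus the locally absolutely continuous function
$$F(s)=\frac{(1-\eta)E(r)}{(1+\kappa^2)|S_1|r^{N-2}}$$
satisfies $(1+\kappa^2)F\le r\fint_{S_r}\chi|\ba\nabla v|$. Put $k=\kappa+1/\kappa$. By \eqref{Kant} and the Cauchy--Schwarz inequality,
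\begin{equation}\label{Ric}
F'+2\nu F=\frac{1-\eta}{1+\kappa^2}\,r^2\fint_{S_r}\chi|\nabla v|^2_\ba\ge(1-\eta)\frac{F^2+P^2/k^2}{M}
\end{equation}
for a.a. $s<0$ with $F(s)>0$. Note that $M>0$ at such $s$.

The function $\min((v-\lambda)_+,1)$ equals $0$ on $\{h\ge h_1\}$ and $1$ on $\{h\le h_0\}$. Poincar\'e's inequality therefore gives $F\ge c\kappa^{-N-3}$ on $\mathcal J$. As $E$ is nondecreasing, $F>0$ on $(-\kappa-1,0)$. Since $M\le1$ and $\eta\le\frac12$, \eqref{Ric} gives $(\ee^{-2\nu s}/F)'\le-\frac12\ee^{-2\nu s}$ there. Integration over $(s,s+1)$ yields $F\le C$ on $\mathcal J$.

Consequently $|\fint_{\mathcal J}F'/F|\le C\kappa^{-1}\log\kappa$. We divide \eqref{Ric} by $F$ and average over $\mathcal J$. Using first $F^2+P^2/k^2\ge2FP/k$ and then $F^2+P^2/k^2\ge F^2$, we find
\begin{equation}\label{Avg}
\fint_{\mathcal J}\frac PM\,ds\le(1+C\eta)\nu\kappa,\qquad\fint_{\mathcal J}\frac{ds}M\le C\kappa^{N+3}\qquad(0\le\lambda\le H-1).
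\end{equation}

\noindent\textbf{Step 2.} Selection of spheres and levels.

Put $\delta=\kappa^{-N-4}$ and define $\ell$ by $\ee^{-\eta\ell}=\eta\delta$, so that $\ell\le C\eta^{-1}\log\kappa$. Call $s\in\mathcal J$ \emph{good} if $M(s,0)\ge2\delta$ and $M(s,H-1)\ge\delta$. By \eqref{Avg}, the good $s$ fill at least the fraction $1-C/\kappa$ of $\mathcal J$. After discarding a null set, we may assume that $v$ restricts to an $H^1$ function on each good sphere, with gradient equal to the tangential part of $\nabla v$.

Fix a good $s$, and let $m(\lambda)$ be the fraction of $S_{\ee^s}$ on which $v>\lambda$. We have
$$m(H-1)\ge M(s,H-1),\qquad M(s,0)\le1-m(\ell)+\ee^{-\eta\ell}.$$
Hence $\delta\le m\le1-\delta$ on $[\ell,H-1]$. On this interval the nonincreasing function $\Lambda=\log\frac m{1-m}$ has variation at most $2\log(1/\delta)$.

Call $\lambda\in[\ell,H-1-\ell]$ \emph{good for} $s$ if $\Lambda(\lambda)-\Lambda(\lambda+\ell)\le\eta$. The integral of this difference over $[\ell,H-1-\ell]$ is at most $2\ell\log(1/\delta)$. So the set $G_s$ of good levels satisfies
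\begin{equation}\label{Good}
|G_s|\ge H-1-2\ell-2\eta^{-1}\ell\log(1/\delta)\ge H-C\kappa^{3/4}.
\end{equation}

\noindent\textbf{Step 3.} The isoperimetric inequality on a good sphere.

Define
$$\widetilde m(\lambda)=\eta\int_0^\infty\ee^{-\eta\tau}m(\lambda+\tau)\,d\tau.$$
By Fubini's theorem $M=m-\widetilde m$, and so $\widetilde m'=-\eta M$ a.e. The coarea formula and the isoperimetric inequality on the sphere give
$$\eta P\ge\eta\int_0^\infty\ee^{-\eta\tau}I(m(\lambda+\tau))\,d\tau.$$
Let $\lambda\in G_s$ and $\mu=\min(m(\lambda),1-m(\lambda))\ge\delta$. For $0\le\tau\le\ell$, both ratios $m(\lambda)/m(\lambda+\tau)$ and $(1-m(\lambda+\tau))/(1-m(\lambda))$ lie in $[1,\ee^\eta]$. It follows that
$$m(\lambda)-m(\lambda+\tau)\le2\eta\mu,\qquad m(\lambda)-\widetilde m(\lambda)\le2\eta\mu+\ee^{-\eta\ell}\le3\eta\mu.$$
By \eqref{Conc}, $\eta P\ge(1-C\eta)I(\widetilde m(\lambda))$. Therefore
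\begin{equation}\label{Iso}
\int_{G_s}\frac MP\,d\lambda\le(1+C\eta)\int_{G_s}\frac{-\widetilde m'}{I(\widetilde m)}\,d\lambda\le(1+C\eta)\rho(\widetilde m(0))\le(1+C\eta)\rho(m_0(s)).
\end{equation}

\noindent\textbf{Step 4.} Conclusion.

Let $G$ be the set of pairs $(s,\lambda)$ with $s$ good and $\lambda\in G_s$. By the Cauchy--Schwarz inequality, $|G|^2\le\int_G(P/M)\int_G(M/P)$. We divide by $|\mathcal J|^2$ and use \eqref{Avg}, \eqref{Good} and \eqref{Iso}. This gives
$$(1-C/\kappa)^2(H-C\kappa^{3/4})^2\le(1+C\eta)H\nu\kappa\overline\rho.$$
Since $(H-C\kappa^{3/4})^2/H\ge H-2C\kappa^{3/4}$, $\overline\rho\le\pi$ and $\eta\kappa=\kappa^{3/4}$, the lemma follows.
\end{proof}

\subsection{Decay of solutions of the elliptic equation}

For sufficiently small $c$ and large $C$, we define the exponent $\beta_0$ in three cases:
\begin{equation}\label{Beta}
\beta_0=\begin{cases}
c/(\kappa\log(1/\sigma))&\text{if $N=2$ and $(H2)$ holds},\\
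\sigma^{1-2/N}\exp(-\nu\pi\kappa-C\kappa^{3/4})&\text{if $N\ge3$ and $(H2)$ holds},\\
\exp(-\frac12\nu\pi\kappa-C\kappa^{3/4})&\text{if $N\ge3$ and $\Omega$ is $C^1$ or convex}.
\end{cases}
\end{equation}

\begin{proposition}\label{Decay}
Assume $(H1)$. In each case of \eqref{Beta} there are $K,R_1>0$ such that the following hold for $0<r<R\le R_1$.

\noindent$(i)$ Every bounded solution $z$ in a ball $B_R$ satisfies $\osc_{B_r}z\le K(r/R)^{\beta_0}\osc_{B_R}z$.

\noindent$(ii)$ Let $B_R$ be centred on $\partial\Omega$, and let $z\ge0$ be a bounded subsolution in $B_R$ that vanishes a.e. outside $\Omega$. Then $\sup_{B_r}z\le K(r/R)^{\beta_0}\sup_{B_R}z$.
\end{proposition}
\begin{proof}
\textbf{Step 1.} The interior estimate for $N\ge3$.

Hypothesis $(H1)$ persists when $\kappa$ is increased, so we may assume that $\kappa$ is large. Scale to $R=1$ and $|z|\le1$, and put $r_0=\ee^{-\kappa-2}$. Suppose that $\osc_{B_{r_0}}z\ge2-\omega$, where $0<\omega\le\frac14$.

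The solutions $h_\pm=1+\omega\mp z$ satisfy $h_\pm\ge\omega$ and $\inf_{B_{r_0}}h_\pm\le2\omega$. Also $\{h_\mp\le4\omega\}\subset\{h_\pm\ge1+\omega\}$. By Lemma \ref{Meas}$(i)$, Lemma \ref{Key} applies to both functions with $h_0=4\omega$ and $h_1=1+\omega$. The sets $\{h_\pm<h_1\}=\{\pm z>0\}$ are disjoint, so the two values of $\overline\rho$ add up to at most $\pi$. One of them is at most $\pi/2$, and hence
\begin{equation}\label{Om}
\omega\ge\exp(-\tfrac12\nu\pi\kappa-C\kappa^{3/4}).
\end{equation}
Now let $\omega$ be half the right-hand side of \eqref{Om}. We have shown that the oscillation is reduced by the factor $1-\omega/2$ from $B_R$ to $B_{r_0R}$. Iteration gives $(i)$ with the exponent $\omega/(2\kappa+4)$, which is at least $\beta_0$.

\noindent\textbf{Step 2.} The boundary estimate for $N\ge3$.

Scale to $R=1$ and $0\le z\le1$. Suppose that $\sup_{B_{r_0}}z\ge1-\omega$, and put $h=1+\omega-z$ and $h_0=4\omega$. Lemma \ref{Meas}$(i)$ gives the hypothesis of Lemma \ref{Key} on $\{h\le h_0\}$.

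Suppose that $\Omega$ is $C^1$ or convex. If $R_1$ is small, each set $\Omega\cap S_r$ lies in a cap of angular radius $\frac\pi2+\frac1\kappa$. Lemma \ref{Key} with $h_1=1+\omega$ then gives \eqref{Om} again.

Under $(H2)$ we take $R_1\le R_0$. Lemma \ref{Meas}$(ii)$ allows the choice $h_1=c\kappa^{-2}\sigma^{1-2/N}$. Since $\overline\rho\le\pi$, we obtain
$$\omega\ge\sigma^{1-2/N}\exp(-\nu\pi\kappa-C\kappa^{3/4}).$$
In both cases $(ii)$ follows by iteration, as in Step 1.

\noindent\textbf{Step 3.} The case $N=2$.

Assertion $(i)$ holds with the exponent $1/\kappa$ by \cite{PS}. For $(ii)$ we use Widman's hole-filling argument \cite{Widman} on long annuli. Let $\ell=\lceil\log(2/\sigma)\rceil$, $Z=B_r\setminus B_{\ee^{-\ell}r}$ and $D=\int_Z|\nabla z|^2$. In logarithmic polar coordinates, $Z$ consists of $\ell$ cylinders of unit length, and the Dirichlet integral is unchanged.

Since $|Z\setminus\Omega|\ge\frac\sigma2|B_r|$, on one of these cylinders $z$ vanishes on a set of measure at least $c\sigma$. Let $\overline z$ be the mean of $z$ on that cylinder. The planar inequality $\|z-\overline z\|_{L^\ell}\le C\sqrt\ell\,\|\nabla z\|_{L^2}$ gives $\overline z\le C\sqrt{\ell D}$, because $(c\sigma)^{1/\ell}\ge c$. The means on adjacent cylinders differ by at most $C$ times the $L^2$ norm of $\nabla z$ on their union. Hence all $\ell$ means are at most $C\sqrt{\ell D}$, and
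$$\int_Zz^2|x|^{-2}dx\le C\ell^2D,$$
where the centre is taken as the origin.

Put $E(r)=\int_{B_r}|\nabla z|_\ba^2$. Test $Az\le0$ with $z\zeta$, where $\zeta$ decreases from $1$ to $0$ across $Z$, linearly in $\log|x|$. We get
$$E(\ee^{-\ell}r)\le\frac\kappa\ell\int_Z\frac z{|x|}|\nabla z|_\ba\le C\kappa\big(E(r)-E(\ee^{-\ell}r)\big).$$
Thus $E(\ee^{-\ell}r)\le(1-c/\kappa)E(r)$. Caccioppoli's inequality gives $E(R/2)\le K\sup_{B_R}z^2$. Local boundedness, Poincar\'e's inequality and $(H2)$ give $\sup_{B_{r/2}}z^2\le KE(r)$. These three estimates prove $(ii)$.
\end{proof}

\subsection{The linear parabolic equation}

The passage to the parabolic equation costs only a factor depending on $N$ in the exponent.

\begin{lemma}\label{Par}
Assume $(H1)$ and one of the cases of \eqref{Beta}. Let $\psi\in L^\infty(Q)$, and let $y_0\in C^{0,1/2}(\overline\Omega)$ vanish on $\partial\Omega$. Then the weak solution of the Dirichlet problem $y_t+Ay=\psi$, $y(0)=y_0$, belongs to $C^{0,c\beta_0}(\overline Q)$ and vanishes on $\partial\Omega\times[0,T]$.
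\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{Ell}
\|z\|_{C^{0,\beta_0/4}(\overline\Omega)}\le K\|Az\|_\infty,\qquad z|_{\partial\Omega}=0,
\end{equation}
for $z\in H^1_0(\Omega)$ with $Az\in L^\infty(\Omega)$. Let $\|Az\|_\infty\le1$, so that $|z|\le K$. In a ball $B_R$ write $z=z_1+z_2$, where $z_2\in H_0^1(\Omega\cap B_R)$ and $Az_2=Az$ in $\Omega\cap B_R$. Then $|z_2|\le KR^2$ by \cite[Theorem 8.16]{GT} and scaling. The function $|z_1|$, extended by zero, is a subsolution in $B_R$.

Take $R=\sqrt r$ with $r$ small. For balls centred on $\partial\Omega$, Proposition \ref{Decay}$(ii)$ gives $\sup_{B_r}|z|\le Kr^{\beta_0/2}$. Now let $|x-x'|<r$. If $B(x,\sqrt r)\subset\Omega$, Proposition \ref{Decay}$(i)$ gives $|z(x)-z(x')|\le Kr^{\beta_0/2}$. Otherwise both points are within $2\sqrt r$ of $\partial\Omega$, and $|z(x)|+|z(x')|\le Kr^{\beta_0/4}$. This proves \eqref{Ell}.

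The Dirichlet semigroup $\ee^{-tA}$ is contractive on $L^\infty$, and its norm from $L^2$ to $L^\infty$ is at most $Kt^{-N/4}$; see \cite{Davies}. With the spectral theorem this gives
\begin{equation}\label{Semi}
\|A\ee^{-tA}z\|_\infty\le Kt^{-m}\|z\|_\infty,\qquad m=1+N/4.
\end{equation}

Next we consider small times. By mollification and truncation we find a Lipschitz function $y_1$, compactly supported in $\Omega$, with $\|y_1-y_0\|_\infty\le K\delta^{1/2}$ and $\|\nabla y_1\|_\infty\le K\delta^{-1/2}$. The solution of $z_t+Az={\rm div}\,G$ with zero initial and boundary data satisfies $\|z\|_\infty\le K\|G\|_{L^{N+3}(Q)}$; see \cite[Chapter III, Section 7]{LSU}. We apply this with $G=\ba\nabla y_1$, cut off after time $t$, and choose $\delta=t^{1/(N+3)}$. The result is
$$\|\ee^{-tA}y_0-y_0\|_\infty\le Kt^q,\qquad q=1/(2N+6).$$

Set $y(t)=y_0$ for $t<0$. By the last estimate and Duhamel's formula,
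$$\|y(t)-\ee^{-\tau A}y(t-\tau)\|_\infty\le K\tau^q\qquad(0\le t\le T,\ 0<\tau\le2).$$
In particular $y(t)$ is continuous and vanishes on $\partial\Omega$. Let $t\le t'$ and $d=|x-x'|+t'-t\le\tau\le1$. We use the last inequality for the pairs $(t,\tau)$ and $(t',\tau+t'-t)$. Together with \eqref{Ell} and \eqref{Semi}, this gives
$$|y(x,t)-y(x',t')|\le K\big(\tau^q+\tau^{-m}d^{\beta_0/4}\big).$$
The choice $\tau=d^{\beta_0/(8m)}$ completes the proof.
\end{proof}

\section{A H\"older exponent for multipliers and optimal solutions}

Let $(\bar y,\bar u)$ be a feasible pair. Square brackets denote evaluation along this pair. We add the following hypotheses.

\medskip
\noindent$(H3)$ $f\in C^2(\mathbb R)$, $f(0)=0$ and $f'\ge0$. The function $y_0\in C^{0,1/2}(\overline\Omega)$ vanishes on $\partial\Omega$.

\noindent$(H4)$ $L$ and $g$ are of class $C^2$ in $(y,u)$. The functions $L,L_y,L_u,g,g_y$ are Lipschitz in all variables on bounded sets, and $L_{uu}\ge\gamma_1>0$.

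\noindent$(H5)$ There is $\gamma>0$ such that $g[x,t]+\epsilon\bar u-\min\{\bar u-a,\,b-\bar u\}\le-\gamma$ a.e. in $Q$.

\medskip
Hypothesis $(H5)$ is the uniform form of the two separation conditions in \cite[$(H4')$]{KK}. We do not need the sign condition $f'\ge-g_y/\epsilon\ge0$ imposed there, although the example in Section 4 satisfies it.

\begin{theorem}\label{T1}
Let $(\bar y,\bar u)$ be locally optimal for \eqref{P1}--\eqref{P3} in the $L^\infty$ sense. Assume $(H1)$, $(H3)$--$(H5)$ and one of the cases of \eqref{Beta}. Then there are unique bounded functions $\varphi,e,\widehat e$ with the following properties:

\noindent$(i)$ $\varphi$ is the weak solution of the Dirichlet problem
$$-\varphi_t+A\varphi+f'(\bar y)\varphi=-L_y[\cdot]-eg_y[\cdot],\qquad\varphi(T)=0;$$

\noindent$(ii)$ $L_u[\cdot]-\varphi+\epsilon e+\widehat e=0$ a.e.;

\noindent$(iii)$ $e\ge0$, $e(g[\cdot]+\epsilon\bar u)=0$, and $\widehat e$ lies in the normal cone to $[a,b]$ at $\bar u$, a.e.

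\noindent Moreover, $\bar y,\bar u,\varphi,e,\widehat e\in C^{0,c\beta_0}(\overline Q)$.
\end{theorem}
\begin{proof}
\textbf{Step 1.} Existence and uniqueness of the multipliers.

Let $\chi$ be the indicator function of the set $G=\{g[\cdot]+\epsilon\bar u>-\gamma/2\}$. By $(H5)$, we have $a+\gamma/2\le\bar u\le b-\gamma/2$ on $G$. Introduce the new control $v=u+\chi g(\cdot,y)/\epsilon$, with reference value $\bar v$. The state equation becomes
$$y_t+Ay+f(y)+\chi g(\cdot,y)/\epsilon=v.$$
Its linearization has a bounded zero-order coefficient and is uniquely solvable in $L^\infty(Q)$. By the implicit function theorem, $v\mapsto y$ is a $C^1$ map in $L^\infty(Q)$ near $\bar v$. Near $\bar v$ the constraints reduce to $v\le0$ on $G$ and $a\le v\le b$ off $G$.

The gradient of the reduced cost is $L_u[\cdot]-\varphi$, where $\varphi$ is the bounded solution of the Dirichlet problem
\begin{equation}\label{Adj}
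-\varphi_t+A\varphi+f'(\bar y)\varphi=-L_y[\cdot]-\chi g_y[\cdot](\varphi-L_u[\cdot])/\epsilon,\qquad\varphi(T)=0.
\end{equation}
Put $\mu=\varphi-L_u[\cdot]$, $e=\chi\mu/\epsilon$ and $\widehat e=(1-\chi)\mu$. Then $(i)$ and $(ii)$ hold, and $(iii)$ is the pointwise form of the variational inequality for $\bar v$.

Conversely, $(iii)$ forces $e=0$ off $G$ and $\widehat e=0$ on $G$. Hence $(i)$--$(iii)$ imply \eqref{Adj}, which gives uniqueness.

\noindent\textbf{Step 2.} H\"older continuity.

Lemma \ref{Par}, applied forward and backward in time, gives $\bar y,\varphi\in C^{0,c\beta_0}(\overline Q)$. Define $u_0$ by $L_u(x,t,\bar y,u_0)=\varphi$. By $(H4)$, $u_0$ is bounded and lies in the same space. Conditions $(ii)$ and $(iii)$ say that $\bar u$ is the projection of $u_0$ onto $[a,\min(b,-g[\cdot]/\epsilon)]$. So $\bar u$ and $\mu$ lie in this space as well.

Finally, $\mu=0$ at the points of $G$ where the mixed constraint is inactive. Therefore
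$$\epsilon e=\Big(1+\frac2\gamma(g[\cdot]+\epsilon\bar u)\Big)_+\mu,\qquad\widehat e=\mu-\epsilon e\qquad\text{a.e. in }Q.$$
Both functions belong to $C^{0,c\beta_0}(\overline Q)$.
\end{proof}

\section{Sharpness of the exponent}

Let $w\in H^1_0(\Omega)$ solve $Aw=1$. Under $(H1)$ and $(H2)$, $w$ is positive in $\Omega$, continuous on $\overline\Omega$ and zero on $\partial\Omega$. In the following problem, the boundary behaviour of $w$ appears in all five functions of Theorem \ref{T1}.

\begin{example}\label{Ex}{\rm
Let $T=\epsilon=1$, $a=0$, $b=9$, $y_0=0$ and
$$f(y)=y,\qquad g=-y-4,\qquad L=\tfrac12(u-8+12t)^2-y.$$
The feasible controls form a closed, bounded, convex subset of $L^2(Q)$ that contains $0$. The reduced cost is continuous and strictly convex, so there is a unique solution. Since $0\le\bar u\le\bar y+4$, the maximum principle gives $0\le\bar y\le4t$. Thus $\bar u\le8$, and $(H3)$--$(H5)$ hold with $\gamma=1$.}
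\end{example}

\begin{lemma}\label{Red}
Assume $(H1)$ and $(H2)$, and let $0<\beta\le1$. If any one of the functions $\bar y,\bar u,\varphi,e,\widehat e$ of Example \ref{Ex} belongs to $C^{0,\beta}(\overline Q)$, then $w\le K\,{\rm dist}(\cdot,\partial\Omega)^\beta$.
\end{lemma}
\begin{proof}
All five functions are continuous by Theorem \ref{T1}. With $u_0=8-12t+\varphi$, we have
$$-\varphi_t+A\varphi+\varphi=1+e,\quad\bar u={\rm Proj}_{[0,4+\bar y]}u_0,\quad e=(u_0-4-\bar y)_+,\quad\widehat e=\min(u_0,0).$$
Put $k=(1+2\|w\|_\infty)^{-1}$. Comparison gives $k(1-t)w\le\varphi\le Kw$. For $t\ge\frac13$ we have $e\le\varphi$, and hence $\varphi\le1-t$. Consequently
$$e(0)=4+\varphi(0),\qquad\bar u(\tfrac12)=2+\varphi(\tfrac12),\qquad\widehat e(\tfrac34)=-1+\varphi(\tfrac34).$$
Also $2\le\bar u\le8$ for $t\le\frac12$, so comparison gives $kw/2\le\bar y(\frac12)\le8w$. Thus each of the five functions, at a suitable time, is a constant plus a function comparable to $w$. Since $w=0$ on $\partial\Omega$, the claim follows.
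\end{proof}

\medskip
We now choose the coefficients. Let $r=|x|$, and let $\theta\in[0,\pi]$ be the angle between $x$ and the last coordinate vector $\mathbf e_N$. Let $\mathbf e_r$ and $\mathbf e_\theta$ be the corresponding unit vectors. For $N=2$ we set
\begin{equation}\label{A2}
\ba=\kappa^2\,{\rm Id}\quad\text{if }\theta<\pi/8,\qquad\ba={\rm Id}\quad\text{otherwise}.
\end{equation}
For $N\ge3$ we tilt the direction of fast diffusion away from the radial direction by an angle of about $1/\kappa$:
\begin{equation}\label{A3}
\ba={\rm Id}+(\kappa^2-1)\,\mathbf n\otimes\mathbf n,\qquad\mathbf n=\frac{\kappa\mathbf e_r-\mathbf e_\theta}{\sqrt{1+\kappa^2}}.
\end{equation}
Both fields satisfy $(H1)$. With $\kappa'=\kappa-1/\kappa$, the field \eqref{A3} maps $2\mathbf e_r+\kappa'\mathbf e_\theta$ to $(1+\kappa^2)\mathbf e_r$. Hence
\begin{equation}\label{Flux}
\ba\nabla\Gamma=-k_0\,\Gamma\,\frac{\mathbf e_r}r,\qquad\text{where}\quad\Gamma=r^{2-N}\ee^{-\nu\kappa'\theta},\quad k_0=\nu(1+\kappa^2).
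\end{equation}
For $N=2$, \eqref{Flux} holds trivially with $\Gamma=1$ and $k_0=0$.

\begin{lemma}\label{Slow}
Let $\ba$ be given by \eqref{A2} or \eqref{A3}, and let $0\in\partial\Omega$. Let $w$ be a positive continuous supersolution in $\Omega$ with $w\le K|x|^\beta$ near $0$, where $\beta>0$. Let $\zeta:B(0,R)\setminus\{0\}\to[0,1]$ be locally Lipschitz, with relative support contained in $\Omega$. Suppose that $\zeta=1$ for $\theta\le\theta_0$, where $\pi/8\le\theta_0<\pi$, and put
$$D=\limsup_{n\to\infty}\frac1n\int_{\ee^{-n}R<|x|<R/2}|\nabla\zeta|^2|x|^{2-N}dx.$$
Then $\beta\le C\sqrt D/\kappa$ if $N=2$, and
$$\beta\le C\kappa^{N+1}\ee^{-\nu\kappa\theta_0}\big(D+(\pi-\theta_0)^{N-1}\big)\qquad\text{if }N\ge3.$$
\end{lemma}
\begin{proof}
Scale to $R=1$, and put $s=\log r$ and $\psi=\log w$. Let $\eta(s)$ equal $1$ on $[-n-2,-2]$, vanish outside $[-n-3,-1]$, and be linear in between. Put $\Phi=\eta\zeta$. We test $Aw\ge0$ with $\Gamma\Phi^2/w$. By \eqref{Flux} and Young's inequality,
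\begin{equation}\label{Log}
\int\Gamma\Phi^2\Big(k_0\frac{\psi_s}{r^2}+\frac12|\nabla\psi|_\ba^2\Big)dx\le2\int\Gamma|\nabla\Phi|_\ba^2\,dx\le4\int\Gamma\eta^2|\nabla\zeta|^2_\ba\,dx+K.
\end{equation}
Here and below $K$ does not depend on $n$. On the cone $\{\theta\le\theta_0\}$, the function $\psi$ is bounded below for $-2\le s\le-1$, and $\psi\le-\beta n+K$ for $s\le-n-2$. So on almost every ray of this cone,
\begin{equation}\label{Ray}
\int\eta^2\psi_s\,ds=-\int(\eta^2)'\psi\,ds\ge\beta n-K.
\end{equation}

Let $N=2$. By \eqref{Ray} and the Cauchy--Schwarz inequality, the left-hand side of \eqref{Log} is at least $c\kappa^2(\beta n-K)^2/(n+2)$ for large $n$. Moreover $\ba={\rm Id}$ wherever $\nabla\zeta\ne0$. Dividing by $n$ and letting $n\to\infty$ gives $\kappa^2\beta^2\le CD$.

Let $N\ge3$. We have $\Gamma r^{-2}dx=\ee^{-\nu\kappa'\theta}ds\,dS$, where $dS$ is the measure on the unit sphere, and $r^2|\nabla\psi|_\ba^2\ge\psi_s^2$. For $\theta\le\theta_0$ we use \eqref{Ray}. For $\theta>\theta_0$ we use $k_0\psi_s+\frac12\psi_s^2\ge-\frac12k_0^2$. Dividing \eqref{Log} by $n$ and letting $n\to\infty$, we obtain
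$$k_0\beta\int_{\{\theta\le\theta_0\}}\ee^{-\nu\kappa'\theta}dS\le C\ee^{-\nu\kappa'\theta_0}\big(\kappa^2D+k_0^2(\pi-\theta_0)^{N-1}\big).$$
The integral on the left is at least $c\kappa^{1-N}$, and $\kappa'\ge\kappa-1$. This proves the lemma.
\end{proof}

\begin{theorem}\label{T2}
Let $\kappa\ge1$. Call $\beta\in(0,1]$ attained if at least one of the functions $\bar y,\bar u,\varphi,e,\widehat e$ of Example \ref{Ex} belongs to $C^{0,\beta}(\overline Q)$.

\noindent$(i)$ On every bounded $C^1$ or convex domain there is a field $\ba$ satisfying $(H1)$ for which every attained exponent satisfies
$$\beta\le C/\kappa\quad(N=2),\qquad\beta\le C\kappa^{N+2}\exp(-\tfrac12\nu\pi\kappa)\quad(N\ge3).$$

\noindent$(ii)$ For every $\sigma\in(0,\frac12]$ there are a bounded domain satisfying $(H2)$ and a field $\ba$ satisfying $(H1)$ for which every attained exponent satisfies
$$\beta\le\frac C{\kappa\log(1/\sigma)}\quad(N=2),\qquad\beta\le C\kappa^{N+1}\sigma^{1-2/N}\exp(-\nu\pi\kappa+C\sigma^{1/N}\kappa)\quad(N\ge3).$$
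\end{theorem}
\begin{proof}
In each case we arrange that $0\in\partial\Omega$ and use \eqref{A2} or \eqref{A3}. By Lemma \ref{Red}, we may apply Lemma \ref{Slow} to the solution of $Aw=1$.

\noindent\textbf{Step 1.} Proof of $(i)$.

Such a domain satisfies $(H2)$ with $\sigma=\frac14$. Choose coordinates in which an interior ball touches $\partial\Omega$ at $0$ with inner normal $\mathbf e_N$. Every closed cone $\{\theta\le\theta_1\}$ with $\theta_1<\pi/2$, without its vertex, then lies in $\Omega$ near $0$. Let $\zeta=\zeta(\theta)$ decrease linearly from $1$ to $0$ on $[\theta_0,\theta_1]$.

For $N=2$ take $\theta_0=\pi/8$ and $\theta_1=\pi/4$, so that $D\le C$. For $N\ge3$ take $\theta_0=\frac\pi2-\frac1\kappa$ and $\theta_1=\frac\pi2-\frac1{2\kappa}$, so that $D\le C\kappa$. Lemma \ref{Slow} gives $(i)$.

\noindent\textbf{Step 2.} The domain for $(ii)$.

If $\sigma$ exceeds a fixed positive constant, we take a ball. For $N=2$ the claim then follows from $(i)$. For $N\ge3$ the asserted bound exceeds $1$ when $C$ is large. So we may assume that $\sigma$ is small.

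For $\delta,q\in(0,\frac18]$ put $x_j=-q^j\mathbf e_N$ and
$$\Omega=B(0,1)\setminus\Big(\{0\}\cup\bigcup_{j\ge1}\overline B(x_j,\delta q^j)\Big).$$
The balls $B(x_j,q^j/2)$ are disjoint, and $\Omega$ is a domain. We claim that $(H2)$ holds with the constant $(\delta q/4)^N$. Let $x_0\in\partial\Omega$ and $R\le1$.

\noindent$\bullet$ If $|x_0|=1$, the complement fills at least half of $B(x_0,R)$.

\noindent$\bullet$ If $|x_0|\le R/2$, choose $j$ with $qR/4<q^j\le R/4$. Then $B(x_0,R)$ contains the $j$th hole, whose radius exceeds $\delta qR/4$.

\noindent$\bullet$ Otherwise $x_0$ lies on the boundary of the $j$th hole for some $j$ with $R<4q^j$. Then $B(x_0,R)$ contains a ball of radius $\delta R/4$ that lies inside this hole.

\noindent This proves the claim.

\noindent\textbf{Step 3.} Choice of the parameters.

For $N\ge3$ take $q=\frac18$ and $\delta=32\sigma^{1/N}$. Let $\zeta$ vanish on the balls $B(x_j,2\delta q^j)$, equal $1$ outside the balls $B(x_j,3\delta q^j)$, and be linear in $|x-x_j|$ in between. Then $D\le C\delta^{N-2}$, and we may take $\theta_0=\pi-\arcsin(3\delta)$. Lemma \ref{Slow} gives
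$$\beta\le C\kappa^{N+1}\delta^{N-2}\ee^{-\nu\kappa(\pi-C\delta)}.$$

For $N=2$ take $q=\delta=2\sigma^{1/4}$. Let $\zeta$ increase from $0$ to $1$, linearly in $\log|x-x_j|$, between the radii $2\delta q^j$ and $q^j/2$. Each hole contributes the energy $2\pi/\log(1/(4\delta))$, and consecutive holes are $\log(1/\delta)$ apart in the variable $\log r$. Hence $D\le C/\log^2(1/\sigma)$, and Lemma \ref{Slow} with $\theta_0=\pi/8$ completes the proof.
\end{proof}

\medskip
Theorems \ref{T1} and \ref{T2} together prove \eqref{R1}, \eqref{R2} and \eqref{R3}. We end with the consequence for interior regularity.

\begin{corollary}\label{Cor}
Let $N\ge3$. Let $\beta_N(\kappa)$ be the supremum of the exponents $\beta\in(0,1]$ such that all local solutions of all equations $Az=0$ satisfying $(H1)$ are locally $\beta$-H\"older. Then
$$\Big|\log\beta_N(\kappa)+\frac{(N-2)\pi}4\,\kappa\Big|\le C\kappa^{3/4}\qquad(\kappa\ge1).$$
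\end{corollary}
\begin{proof}
The lower bound for $\beta_N(\kappa)$ is Step 1 of the proof of Proposition \ref{Decay}.

For the upper bound, let $w$ solve $Aw=0$ in the half-ball $B(0,1)\cap\{x_N>0\}$, with the field \eqref{A3} and boundary values $x_N$. Then $w>0$ in the half-ball. Its odd reflection is a solution in $B(0,1)$ for the reflected field, which also satisfies $(H1)$. The reflection is continuous, and so it vanishes at $0$. If it is locally $\beta$-H\"older, then $w\le K|x|^\beta$ near $0$. Lemma \ref{Slow}, with the function $\zeta$ from Step 1 of the proof of Theorem \ref{T2}, gives $\beta\le C\kappa^{N+2}\exp(-\frac12\nu\pi\kappa)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} E. Bombieri and E. Giusti, Harnack's inequality for elliptic differential equations on minimal surfaces, Invent. Math., 15 (1972), 24--46.

\bibitem{Davies} E.B. Davies, Heat Kernels and Spectral Theory, Cambridge University Press, 1989.

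\bibitem{DB} E. DiBenedetto, Degenerate Parabolic Equations, Springer, 1993.

\bibitem{FH} S. Friedland and W.K. Hayman, Eigenvalue inequalities for the Dirichlet problem on spheres and the growth of subharmonic functions, Comment. Math. Helv., 51 (1976), 133--161.

\bibitem{GT} D. Gilbarg and N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.

\bibitem{Guerra} A. Guerra, On the sharp H\"older exponent in the De Giorgi--Nash--Moser theory, arXiv:2606.28244.

\bibitem{Hara1} T. Hara, Global H\"older solvability of linear and quasilinear Poisson equations, arXiv:2311.09701.

\bibitem{Hara2} T. Hara, Global H\"older solvability of parabolic equations on domains with capacity density conditions, arXiv:2601.02863.

\bibitem{KK} H. Khanh and B.T. Kien, Regularity of multipliers and second-order optimality conditions of KKT-type for semilinear parabolic control problems, arXiv:2309.01368.

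\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type, American Mathematical Society, 1968.

\bibitem{Mazya} V.G. Maz'ya, On the continuity at a boundary point of solutions of quasi-linear elliptic equations, Vestnik Leningrad. Univ., 25 (1970), 42--55.

\bibitem{Mosconi} S. Mosconi, Optimal elliptic regularity: a comparison between local and nonlocal equations, Discrete Contin. Dyn. Syst. Ser. S, 11 (2018), 547--559.

\bibitem{Moser} J. Moser, On Harnack's theorem for elliptic differential equations, Comm. Pure Appl. Math., 14 (1961), 577--591.

\bibitem{PS} L.C. Piccinini and S. Spagnolo, On the H\"older continuity of solutions of second order elliptic equations in two variables, Ann. Scuola Norm. Sup. Pisa, 26 (1972), 391--402.

\bibitem{RT} A. R\"osch and F. Tr\"oltzsch, On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints, SIAM J. Control Optim., 46 (2007), 1098--1115.

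\bibitem{Widman} K.-O. Widman, H\"older continuity of solutions of elliptic systems, Manuscripta Math., 5 (1971), 299--308.

\end{thebibliography}

\end{document}
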